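# POSITIVE TRIGONOMETRIC POLYNOMIALS ON AN ARC: A PROOF BY DIVISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Trigonometric polynomials that are nonnegative on an arc of the unit circle describe the band constraints of filter design. For an arc that is neither a point nor the whole circle, Genin, Hachez, Nesterov and Van Dooren [5] characterized the cone of such scalar polynomials, and its dual, by semidefinite matrices. Their derivation rests on the theorems of Fejér and Markov–Lukács and on a bilinear change of variable. In this paper, we prove the same characterization, with the same matrix sizes, by one induction: subtract the minimum over the arc and divide by an explicit factor of degree one. The proof uses none of those three tools, nor the fundamental theorem of algebra, extreme rays or separation of convex sets.

**Keywords:** trigonometric polynomials, sums of squares, semidefinite representation, filter design.

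## 1 POSITIVITY CONSTRAINTS ON AN ARC

Consider the unit circle $\Delta$ and the arc

$$\Gamma=\{e^{j\omega}:\ |\omega-\theta|\le\alpha\},\qquad \theta\in\mathbb R,\quad 0<\alpha<\pi, \tag{1}$$

where $j^2=-1$. As in [5], a function is called *positive* on $\Gamma$ if its values there are $\ge0$, so zeros are allowed.

Positivity of a trigonometric polynomial of degree at most $n$ on $\Gamma$ is an infinite system of linear inequalities on its coefficients. The main result of [5] (Theorem 5 there, with its companion Theorem 7) replaces this system by two semidefinite constraints, of orders $n+1$ and $n$. It also identifies the dual cone and states that both cones are proper. The route taken in [5] is to map the arc to a real segment, apply the Markov–Lukács theorem, return to the circle, and use Fejér's factorization through Nesterov's parametrization [12]. Related descriptions appear in [4, 8], and operator-valued results in [6].

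Our proof combines two earlier ideas, both from the real line. The first is to subtract a minorant so as to create a double zero, and then divide. This is Schweighofer's recursion [11, Section 3]. The second is to divide by a quadratic whose zeros lie in a gap of the set, as Kuhlmann, Marshall and Schwartz do [9, 10].

The point of the present proof is to subtract the minimum *over the arc*. The resulting zero is either multiple or an endpoint. In both cases one can write down a divisor that already has the required form, so no preliminary representation theorem is needed.

## 2 CONE OF POLYNOMIALS POSITIVE ON AN ARC

For complex vectors or matrices, write $\langle X,Y\rangle=\operatorname{Re}\operatorname{Trace}(XY^*)$. Let $E=\mathbb R\times\mathbb C^n$ and $\pi_n(z)=(1,z,\dots,z^n)^T$.

**Definition 1.** The trigonometric polynomial of degree at most $n$ with coefficient vector $p=(p_0,\dots,p_n)^T\in E$ is

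$$p(z)=\langle p,\pi_n(z)\rangle=p_0+\frac12\sum_{k=1}^n\left(\overline{p_k}\,z^k+p_kz^{-k}\right),\qquad z\in\Delta. \tag{2}$$

These are exactly the real functions on $\Delta$ for which $z^np(z)$ is an ordinary polynomial of degree at most $2n$. In particular, the values on $\Gamma$ determine the coefficient vector.

The arc is described by

$$\phi(z)=e^{-j\theta}z-2\cos\alpha+e^{j\theta}z^{-1}. \tag{3}$$

Since $\phi(e^{j\omega})=2\cos(\omega-\theta)-2\cos\alpha$, we have $\phi>0$ inside $\Gamma$, $\phi=0$ at its endpoints, and $\phi<0$ on $\Delta\setminus\Gamma$.

Let $\Sigma_k$ be the set of finite sums of functions $|g(z)|^2$ on $\Delta$, where $g\in\mathbb C[z]$ has degree at most $k$, and let $\Sigma_{-1}=\{0\}$. For $k,l\ge 0$ we clearly have $\Sigma_k\Sigma_l\subset\Sigma_{k+l}$.

**Theorem 1.** *Let $\Gamma$ be the arc (1) and $n\ge0$. A trigonometric polynomial $p$ of degree at most $n$ is positive on $\Gamma$ if and only if*

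$$p\in\Sigma_n+\phi\,\Sigma_{n-1}. \tag{4}$$

*Proof.* Condition (4) is sufficient because $\phi\ge0$ on $\Gamma$. We prove necessity by induction on $n$, the case $n=0$ being trivial. Let $n\ge1$, let $p$ attain its minimum $m\ge0$ over $\Gamma$ at $\zeta$, and put $r=p-m$. We choose a divisor $\ell$ of $r$.

*Case 1: $r'(\zeta)=0$.* Then $(z-\zeta)^2$ divides $z^nr(z)$. Take

$$\ell(z)=|z-\zeta|^2=-\frac{(z-\zeta)^2}{\zeta z}. \tag{5}$$

*Case 2: $r'(\zeta)\ne0$.* Then $r$ changes sign at $\zeta$ along the circle. So $\zeta$ is an endpoint of $\Gamma$, and $r<0$ just beyond it. At the other endpoint, $r\ge0$. The intermediate value theorem on the complementary arc gives a point $\eta\ne\zeta$ with $r(\eta)=0$ and $\phi(\eta)\le0$. Take

$$\ell(z)=|\eta-\zeta|^2\,\phi(z)-\phi(\eta)\,|z-\zeta|^2. \tag{6}$$

This function vanishes at $\zeta$ and at $\eta$, and it is $>0$ inside $\Gamma$. Hence the polynomial $z\ell(z)$, of degree at most two, is a nonzero constant times $(z-\zeta)(z-\eta)$.

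In both cases $z\ell(z)$ is a quadratic dividing $z^nr(z)$, and $\ell=\sigma+\lambda\phi$ with $\sigma\in\Sigma_1$ and $\lambda\ge0$. Thus $r=\ell q$, where $z^{n-1}q(z)$ is a polynomial of degree at most $2n-2$. Away from the zeros of $\ell$, the quotient $q$ is real on $\Delta$ and $\ge0$ on $\Gamma$. By continuity, the same holds at those zeros.

By induction, $q=q_1+\phi q_2$ with $q_1\in\Sigma_{n-1}$ and $q_2\in\Sigma_{n-2}$. Therefore

$$p=m+\ell q=\left(m+\sigma q_1+\lambda\phi^2q_2\right)+\phi\left(\lambda q_1+\sigma q_2\right). \tag{7}$$

Since $\phi^2=|z\phi(z)|^2\in\Sigma_2$, this proves (4). ∎

Theorem 1 contains both corollaries of [5, Section 2]. It remains to write it in matrix form, which we do in the standard way [12].

Let $n\ge1$, and let $\mathcal H^k$ denote the Hermitian matrices of order $k$. The two cones of interest are

$$K=\{p\in E:\ p(z)\ge0\ \ \forall z\in\Gamma\},\qquad K^*=\{c\in E:\ \langle c,p\rangle\ge0\ \ \forall p\in K\}.$$

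For $c\in E$, put $c_{-k}=\overline{c_k}$. Define real-linear operators $\Lambda:E\to\mathcal H^{n+1}$ and $\Lambda_\Gamma:E\to\mathcal H^n$ by

$$\begin{aligned}
\Lambda(c)&=\big[c_{k-l}\big]_{k,l=0}^{n},\\
\Lambda_\Gamma(c)&=\big[e^{-j\theta}c_{k-l+1}-2\cos\alpha\;c_{k-l}+e^{j\theta}c_{k-l-1}\big]_{k,l=0}^{n-1}.
\end{aligned} \tag{8}$$

Their adjoints with respect to $\langle\cdot,\cdot\rangle$ are denoted by $\Lambda^*$ and $\Lambda_\Gamma^*$.

**Theorem 2 (Genin–Hachez–Nesterov–Van Dooren).** *For the arc (1) and every $n\ge1$,*

$$K=\{\Lambda^*(Y_1)+\Lambda_\Gamma^*(Y_2):\ Y_1\in\mathcal H^{n+1},\ Y_2\in\mathcal H^n,\ Y_1\succeq0,\ Y_2\succeq0\}, \tag{9}$$

$$K^*=\{c\in E:\ \Lambda(c)\succeq0,\ \Lambda_\Gamma(c)\succeq0\}. \tag{10}$$

*Each of these cones is proper: closed, convex, pointed and with nonempty interior.*

*Proof.* For $z\in\Delta$, the definitions give

$$\Lambda(\pi_n(z))=\pi_n(z)\pi_n(z)^*,\qquad \Lambda_\Gamma(\pi_n(z))=\phi(z)\,\pi_{n-1}(z)\pi_{n-1}(z)^*.$$

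So the equation $p=\Lambda^*(Y_1)+\Lambda_\Gamma^*(Y_2)$ is equivalent to

$$p(z)=\pi_n(z)^*Y_1\pi_n(z)+\phi(z)\,\pi_{n-1}(z)^*Y_2\pi_{n-1}(z),\qquad z\in\Delta.$$

The positive semidefinite matrices are the finite sums of matrices $yy^*$, and $\pi_k(z)^*yy^*\pi_k(z)=|y^*\pi_k(z)|^2$. Hence (9) restates Theorem 1.

By (9), $c\in K^*$ if and only if $\langle\Lambda(c),Y_1\rangle+\langle\Lambda_\Gamma(c),Y_2\rangle\ge0$ for all $Y_1,Y_2\succeq0$. Since $\langle M,yy^*\rangle=y^*My$ for Hermitian $M$, this is (10).

Both cones are intersections of closed half-spaces, so they are closed and convex. The constant $1$ is an interior point of $K$, and this forces $K^*$ to be pointed. The vectors $\pi_n(z)$, $z\in\Gamma$, lie in $K^*$. They span $E$, because a trigonometric polynomial vanishing on $\Gamma$ is zero. So $K^*$ has nonempty interior and $K$ is pointed. ∎

To recover the notation of [5], set $a=e^{j\alpha}$ and number the coordinates from $1$. Then $\Lambda$ is the operator $\Lambda_H$ of that paper. For $\theta=0$, the operator $\Lambda_\Gamma$ is $\Lambda_H(\cdot\,;a)$, and we obtain [5, Theorem 5]. For $\theta=\pi$, it is $\Lambda_H(\cdot\,;a,\overline a)$, and we obtain [5, Theorem 7].

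If $\Gamma$ is replaced by the whole circle, Case 2 never occurs and the induction gives $p\in\Sigma_n$. Omitting $\Lambda_\Gamma$ and $Y_2$ from the last proof then yields Nesterov's theorem [5, Theorem 3] as well.

## 3 BAND CONSTRAINTS IN FILTER DESIGN

The proof is now complete. This section shows how it certifies a filter specification and compares it with other proofs.

### Formulation

Let the squared magnitude of a filter be $N/D$, where $N$ and $D$ are trigonometric polynomials of degree at most $n$ and $D>0$ on $\Delta$. For fixed real bounds $L$ and $U$, the specification $L\le N/D\le U$ on the band $\Gamma$ means

$$N-LD\in K,\qquad UD-N\in K. \tag{11}$$

By Theorem 2, these are exact semidefinite constraints, of the kind used in [5, Section 3].

### Algorithm

Given $p\in K$, the induction unrolls as follows, assuming that minima and zeros on $\Delta$ can be found exactly.

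**Step 0** Set $f=p$ and $k=1$.

**Step 1** Find the minimum $m_k$ of $f$ over $\Gamma$, and form the divisor $\ell_k$ of $f-m_k$ by (5) or (6).

**Step 2** Replace $f$ by $(f-m_k)/\ell_k$. If $k<n$, increase $k$ by one and return to Step 1. Otherwise $f$ is a constant $m_{n+1}\ge0$.

The result is the nested expression

$$p=m_1+\ell_1\big(m_2+\ell_2(\cdots(m_n+\ell_nm_{n+1})\cdots)\big), \tag{12}$$

which (7) expands into the form (4).

For example, let $\Gamma$ be the right half-circle, so that $\phi=2\cos\omega$, and let $p=(1-\cos\omega)(2+\cos\omega+\sin\omega)$. The first pass uses Case 1, with $\zeta=1$ and $m_1=0$. The second uses Case 2, with $\zeta=-j$, $m_2=\frac12$ and $\eta=-1$. We obtain

$$p=|z-1|^2\left(\tfrac12+\tfrac14|z+j|^2+\tfrac14\phi\right).$$

### Discussion

The earlier approaches known to us each contain a substantial step that is absent here.

- **Factorization.** The derivation in [5], like Szegő's proof of the Markov–Lukács theorem [13, Chapter I], uses a change of variable and Fejér's theorem. The latter is usually proved by finding all the complex roots and pairing them.
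- **Induction over gaps.** The argument of [9, 10] on the line is the closest to ours. It treats polynomials positive on the whole line by a separate representation theorem. It also needs a lemma, going back to Berg and Maserick [2], for a quadratic with two arbitrary zeros in a gap. Here the first ingredient disappears into the induction. The second reduces to formula (6), because one zero is an endpoint.
- **Extreme rays.** This approach (see [7] and [1, Section 3]) needs the theorem that a closed pointed cone is generated by its extreme rays. It also needs a perturbation argument, involving zeros of arbitrary multiplicity, to identify those rays.
- **Duality.** The approach of [3, 14] decomposes Toeplitz matrices by constructing and diagonalizing a unitary matrix. To deduce (9), one must then know that its right-hand side is closed and apply the bipolar theorem.

The proof of Theorem 1 needs only one-variable calculus and division by known roots. It involves no approximation, and it covers zeros on the arc and vanishing leading coefficients without extra cases.

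The argument is scalar, as are Theorems 5 and 7 of [5]. It produces sums of squares, which is what those theorems assert. The classical refinement to a single square in each term of (4) is not part of them, and would follow by applying Fejér's theorem to each sum. We make no claim about the numerical conditioning of (11) or (12).
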